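\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}

\title{Smooth Reparameterizations of Simplicial Product Spaces: A Short Proof of the Second-Order KKT Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Second-Order KKT Correspondence}
\institute{}

\maketitle

\begin{abstract}
An elementwise convex change of variables turns minimization over a product of simplices and Euclidean spaces into minimization over a manifold. Kumar, Rahman, Srivastava and Absil proved that the second-order Karush--Kuhn--Tucker (KKT) points of the new problem are exactly the preimages of the weak second-order KKT points of the original one. We give a simpler proof. A computation in one variable determines the velocities and accelerations of the images of parabolas. Both sets of KKT conditions then turn out to be the same statement about the second derivative of the Lagrangian along these parabolas. The Hessian of the reparameterized problem is never computed, and the two implications need no separate arguments.
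\end{abstract}

\section{Introduction}
Models whose unknowns are several probability vectors, possibly together with free parameters, lead to the problem
\begin{equation}
\tag{$P_{\text{simplex}}$}\label{eq:simplex}
\begin{split}
&\min_{v \in \mathcal{F}_{\mathrm{simplex}}} f(v), \\
&\mathcal{F}_{\mathrm{simplex}} = \Delta^{n_1} \times \cdots \times \Delta^{n_L} \times \mathbb{R}^{n_{L+1}} \times \cdots \times \mathbb{R}^{n_{L+Q}},
\end{split}
\end{equation}
where $\Delta^n=\{x\in\mathbb{R}^n \mid x\geq 0,\ \mathbf{1}^Tx=1\}$ and $f$ is twice differentiable. Low-rank estimation of joint distributions and registration of curves both have feasible sets of this form~\cite{KRSA}.

The inequality constraints disappear if each simplex coordinate is written as $\psi(\theta_i)$, for a twice differentiable function satisfying
\begin{equation}\label{eq:psi}
\psi:\mathbb{R}\to\mathbb{R}_{\geq 0},\qquad \psi(0)=0,\qquad \psi''>0.
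\end{equation}
The standard example is the Hadamard parameterization $\psi(s)=s^2$. Such a substitution can create spurious first-order KKT points. Kumar et al.~\cite[Theorems~4.1--4.4]{KRSA} showed that the correspondence becomes exact at second order, provided that the weak second-order conditions are used for~\eqref{eq:simplex}.

For $\psi(s)=s^2$, results of this kind go back to the treatment of squared slack variables by Bertsekas~\cite[\S 3.3.2]{Bertsekas}. The equivalence was proved for one simplex by Li et al.~\cite[Theorem~1]{LMY}, and for the orthant and for general inequality constraints by Ding and Wright~\cite[Theorems~2.3 and~3.3]{DW}, whose proofs are the shortest that we know. The proofs in~\cite{DW,KRSA,LMY} share one plan. They compute the reparameterized Hessian and check the signs of its terms to get one implication. For the other, they establish in turn complementarity, nonnegativity of the multipliers, and the curvature inequality.

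Our argument draws on a second line of work. Variations along parabolas are a classical tool for second-order conditions; see Ben-Tal and Zowe~\cite{BZ}. Levin et al.~\cite{LKB} study a parameterization through the velocities and accelerations of image curves, independently of the objective, and we borrow this viewpoint. For products of Hadamard maps they conclude that second-order points map to first-order points~\cite[Proposition~2.6]{LKB}. Tang and Toh~\cite[Lemma~2]{TT} obtain the weak second-order conditions for the Hadamard parameterization of a polyhedron from an expression like~\eqref{eq:second} below, using second-order tangent sets, particular test directions and Farkas' lemma. Their result also produces multipliers at singular points, a question that does not arise here.

\paragraph{\textbf{Contributions:}}
\begin{itemize}
\item We give a self-contained proof of Theorems~4.1--4.4 of~\cite{KRSA}, for every $\psi$ satisfying~\eqref{eq:psi} and any number of simplex and Euclidean factors. The statements are due to Kumar et al.; our contribution is the proof.

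\item We replace the successive verifications above by one identity, read from both sides. Two observations make this possible. The pairs (velocity, acceleration) of image curves form a product set that can be found one coordinate at a time (Proposition~\ref{prop:image}). Moreover, if the Lagrangian is differentiated instead of the objective, the curves need only be tangent to the equality constraints, so these constraints do not restrict the accelerations.

\item We note that the same proof applies to nonlinear equality constraints, and so also gives the two theorems of Ding and Wright cited above.
\end{itemize}

\section{Reparameterization of \eqref{eq:simplex}}
We stack all blocks into a vector $v\in\mathbb{R}^N$ and use subscripts for its coordinates. Let $C$ be the set of coordinates that belong to a simplex, and let $A\in\mathbb{R}^{L\times N}$ be the matrix whose $l$th row sums the $l$th simplex block. Put $\varphi(\theta)_i=\psi(\theta_i)$ for $i\in C$ and $\varphi(\theta)_i=\theta_i$ for $i\notin C$. The reparameterized problem is
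\begin{equation}
\tag{$P_{\text{smooth}}$}\label{eq:smooth}
\min_{\theta\in\mathcal{F}_{\mathrm{smooth}}} f(\varphi(\theta)),\qquad
\mathcal{F}_{\mathrm{smooth}}=\{\theta\in\mathbb{R}^N \mid A\varphi(\theta)=\mathbf{1}\}.
\end{equation}
Since $\psi\geq0$, a point $\theta^\star$ is feasible for~\eqref{eq:smooth} exactly when $v^\star=\varphi(\theta^\star)$ is feasible for~\eqref{eq:simplex}. We fix such a pair throughout. Let $J$ be the Jacobian of $\varphi$ at $\theta^\star$, and let
\[
Z=\{i\in C \mid v^\star_i=0\}
\]
be the active set. For $d,e\in\mathbb{R}^N$, consider a parabola through $\theta^\star$, together with the velocity and acceleration of its image:
\begin{equation}\label{eq:parabola}
\gamma(t)=\theta^\star+td+\tfrac12t^2e,\qquad
u=(\varphi\circ\gamma)'(0)=Jd,\qquad
a=(\varphi\circ\gamma)''(0).
\end{equation}
The parabola is not required to lie in $\mathcal{F}_{\mathrm{smooth}}$.

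\begin{proposition}\label{prop:image}
As $(d,e)$ ranges over $\mathbb{R}^N\times\mathbb{R}^N$, the pair $(u,a)$ ranges over exactly
\[
\{u\in\mathbb{R}^N \mid u_Z=0\}\times\{a\in\mathbb{R}^N \mid a_Z\geq0\}.
\]
\end{proposition}
\begin{proof}
The pair $(u_i,a_i)$ depends only on $(d_i,e_i)$, and equals it if $i\notin C$. For $i\in C$ and $s=\theta^\star_i$,
\begin{equation}\label{eq:scalar}
u_i=\psi'(s)\,d_i,\qquad a_i=\psi'(s)\,e_i+\psi''(s)\,d_i^2.
\end{equation}
As $\psi$ is convex with minimum value $0$, we have $\psi'(s)=0$ if and only if $\psi(s)=0$, that is, $i\in Z$. For $i\notin Z$ we can therefore reach any $(u_i,a_i)$ by solving for $d_i$ and then for $e_i$. For $i\in Z$ the pair is $(0,\psi''(s)d_i^2)$, which ranges over $\{0\}\times\mathbb{R}_{\geq0}$ because $\psi''(s)>0$.
\qed
\end{proof}

\section{KKT Analysis}\label{sec:kkt}
This section restates the definitions of~\cite[\S 3]{KRSA} in stacked notation. For a multiplier $\lambda\in\mathbb{R}^L$, set
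\[
\ell(v)=f(v)+\lambda^T(Av-\mathbf{1}).
\]
The Lagrangian of~\eqref{eq:simplex} is $\ell(v)-\beta^Tv$, with $\beta$ supported on $C$, and that of~\eqref{eq:smooth} is $\ell\circ\varphi$. Write $g,H$ for the gradient and Hessian of $\ell$ at $v^\star$, and $\tilde g,\tilde H$ for those of $\ell\circ\varphi$ at $\theta^\star$.

Stationarity for~\eqref{eq:simplex} says that $\beta=g$. After this substitution, the sign and complementarity conditions on $\beta$ become~\eqref{eq:S1}, and the weak second-order condition is~\eqref{eq:S2}:
\begin{subequations}\label{eq:S}
\begin{align}
&g_i\geq0 \ \text{ for } i\in Z,\qquad g_i=0 \ \text{ for } i\notin Z,\label{eq:S1}\\
&u^THu\geq0 \quad\text{whenever } Au=0 \text{ and } u_Z=0.\label{eq:S2}
\end{align}
\end{subequations}
The point $v^\star$ is a \emph{first-order KKT point} if some $\lambda$ satisfies~\eqref{eq:S1}, and a \emph{weak second-order KKT point} if some $\lambda$ satisfies both conditions.

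Problem~\eqref{eq:smooth} has only equality constraints, with Jacobian $AJ$, so its conditions are
\begin{subequations}\label{eq:M}
\begin{align}
&\tilde g=0,\label{eq:M1}\\
&d^T\tilde Hd\geq0 \quad\text{whenever } AJd=0.\label{eq:M2}
\end{align}
\end{subequations}
The point $\theta^\star$ is a \emph{first-order KKT point} if some $\lambda$ satisfies~\eqref{eq:M1}, and a \emph{second-order KKT point} if some $\lambda$ satisfies both conditions.

\section{Main Results}\label{sec:main}
We begin with the first-order statement, \cite[Theorem~4.1]{KRSA}.

\begin{theorem}\label{thm:first}
Every preimage $\theta^\star$ of a first-order KKT point $v^\star$ of~\eqref{eq:simplex} is a first-order KKT point of~\eqref{eq:smooth}.
\end{theorem}
\begin{proof}
For every $d$, the chain rule gives $\tilde g^Td=g^Tu$ with $u=Jd$. This is zero, since $g$ vanishes off $Z$ by~\eqref{eq:S1} and $u$ vanishes on $Z$ by Proposition~\ref{prop:image}.
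\qed
\end{proof}

The main theorem combines Theorems~4.2 and~4.4 of~\cite{KRSA}. It contains their Theorem~4.3 as well, because a weak second-order KKT point is by definition a first-order KKT point.

\begin{theorem}\label{thm:second}
The point $\theta^\star$ is a second-order KKT point of~\eqref{eq:smooth} if and only if $v^\star=\varphi(\theta^\star)$ is a weak second-order KKT point of~\eqref{eq:simplex}. More precisely, \eqref{eq:S} and~\eqref{eq:M} are equivalent for each $\lambda$.
\end{theorem}
\begin{proof}
With the notation~\eqref{eq:parabola}, differentiate $(\ell\circ\varphi)\circ\gamma=\ell\circ(\varphi\circ\gamma)$ twice at $t=0$:
\begin{equation}\label{eq:second}
\tilde g^Te+d^T\tilde Hd\;=\;g^Ta+u^THu.
\end{equation}
Consider the statement
\begin{equation}\tag{$*$}\label{eq:star}
\text{the number~\eqref{eq:second} is nonnegative for all $(d,e)$ with $AJd=0$.}
\end{equation}
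On the left of~\eqref{eq:second}, $e$ and $d$ then range independently over $\mathbb{R}^N$ and $\{AJd=0\}$. On the right, by Proposition~\ref{prop:image} and $u=Jd$, the vectors $a$ and $u$ range independently over $\{a_Z\geq0\}$ and $\{Au=0,\ u_Z=0\}$. All four sets contain $0$, so on either side the sum is always nonnegative if and only if each of its two terms is.

Read on the left, \eqref{eq:star} thus says that $\tilde g^Te\geq0$ for all $e$, which is~\eqref{eq:M1}, and that~\eqref{eq:M2} holds. Read on the right, it says that $g^Ta\geq0$ whenever $a_Z\geq0$, which is~\eqref{eq:S1}, and that~\eqref{eq:S2} holds.
\qed
\end{proof}

\begin{remark}
The proofs in~\cite{DW,KRSA,LMY} are also elementary and also rest on the chain rule. They expand $\tilde H$ as $J^THJ$ plus a diagonal matrix involving $g$, and must handle this diagonal term three times. It is bounded below for one implication, isolated to find the signs of the multipliers, and cancelled by complementarity to recover~\eqref{eq:S2}. In~\eqref{eq:second} the term is absorbed into the acceleration $a$, which varies independently of $u$. All that remains of those steps is the range of the scalar map~\eqref{eq:scalar}, which involves neither $f$, nor the multipliers, nor the equality constraints.
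\end{remark}

\begin{remark}
Proposition~\ref{prop:image} also explains why the weak conditions appear. The strong conditions allow $u_i>0$ at active coordinates with $g_i=0$, and no image curve has such a velocity. The example of Kumar et al.~\cite[\S 4]{KRSA} shows that the difference matters. For $f(v)=-(v_1-1)^2$ on $\Delta^3$ and $v^\star=(1,0,0)$, condition~\eqref{eq:S1} holds precisely for $\lambda=0$, with $g=0$, and~\eqref{eq:S2} tests only $u=0$. Hence every preimage of $v^\star$ is a second-order KKT point. The strong conditions fail, as $u=(-1,1,0)$ gives $u^THu=-2$.
\end{remark}

\section{Applications}
The proofs use no property of the matrix $A$, and use only twice differentiability of $\ell$. We may therefore replace $Av=\mathbf{1}$ by any twice differentiable constraint $h(v)=0$. With $\ell=f+\lambda^Th$ and $A$ the Jacobian of $h$ at $v^\star$, the KKT conditions are still~\eqref{eq:S} and~\eqref{eq:M}, and both theorems hold with the same proofs. No constraint qualification is needed. This recovers the earlier results as follows.

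\subsection{Application 1: Hadamard Parameterization of the Simplex and the Orthant}
Take $\psi(s)=s^2$ and $C=\{1,\dots,N\}$. With $h(v)=\mathbf{1}^Tv-1$, Theorem~\ref{thm:second} is~\cite[Theorem~1]{LMY}. With no equality constraint, it is~\cite[Theorem~2.3]{DW}.

\subsection{Application 2: Slack Variables for Inequality Constraints}
To minimize $f(x)$ subject to $c(x)\geq0$, take $v=(x,y)$ and $h(v)=y-c(x)$, and let $C$ index the coordinates of $y$. Then $g=(\nabla_x(f-\lambda^Tc),\lambda)$, so~\eqref{eq:S1} is the usual KKT system. Condition~\eqref{eq:S2} says that $\nabla_x^2(f-\lambda^Tc)$ is positive semidefinite on the subspace orthogonal to the active constraint gradients. By Theorem~\ref{thm:second}, these conditions are equivalent to the second-order KKT conditions for minimizing $f(x)$ over $(x,z)$ subject to $c_i(x)=\psi(z_i)$ for all $i$. For $\psi(s)=s^2$, this is~\cite[Theorem~3.3]{DW}.

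\section{Conclusion}
The weak second-order KKT conditions on a simplicial product space and the second-order KKT conditions of its reparameterization are two readings of the single inequality~\eqref{eq:star}. The parameterization enters only through a fact in one variable: it produces every velocity and acceleration at an inactive coordinate, and exactly the zero velocity and the nonnegative accelerations at an active one.

\end{document}
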